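\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\B}{\mathbb{B}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\dS}{\mathrm{dS}}
\newcommand{\iS}{\mathrm{iS}}
\newcommand{\VT}{\mathrm{VT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Multifold Perfect Binary Codes for Two or More Deletions Need Polynomially Large Multiplicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

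\begin{abstract}
A binary code of length $n$ is $\lambda$-fold perfect for $t$ deletions if every word of length $n-t$ is a subsequence of exactly $\lambda\ge1$ codewords. For $t=1$, every $\lambda\le n+1$ occurs. For fixed $t\ge2$, we prove that $\lambda=\Omega(n^{\lfloor t/2\rfloor})$. More strongly, for $\lambda$ up to a small multiple of $n^{\lfloor t/2\rfloor}$, no code covers more evenly than a random code, up to a constant factor in a weighted mean square error. For $t=2$, VT codes show that the range in this stronger statement has the best possible order.
\end{abstract}

\section{Introduction}\label{sec:1}

Levenshtein showed that VT codes correct a single deletion \cite{Lev66}, and later that they are perfect \cite{Lev92}. The $n+1$ VT codes of length $n$ are disjoint, so a union of $\lambda$ of them covers every word of length $n-1$ exactly $\lambda$ times. For one deletion, then, every conceivable multiplicity is attained.

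For $t$ deletions, Mori and Hagiwara proved that perfect binary codes, if there are infinitely many, have size asymptotic to Levenshtein's upper bound $t!\,2^n/n^t$ \cite{MH}. Cullina and Kiyavash obtained an asymptotic upper bound that is at most $2/t$ times Levenshtein's \cite[Theorem 2]{CK}. Together these results leave only finitely many perfect binary codes for each $t\ge3$. They give no obstruction for $t=2$.

It is natural to ask whether perfectness returns when each word is to be covered twice, or some other small number of times. Such multifold perfect codes have been studied in Hamming graphs \cite{KP,Kro}, where they are the perfect codes for list decoding. We know of no earlier treatment for binary deletion spheres. Lists do help against deletions \cite{GH}. In particular, Lin showed that the optimal size of a code with lists of size $\lambda$ has the sphere-packing order $\lambda2^n/n^t$ once $\lambda=\Omega(\log n)$ \cite{Lin}. Moreover, the argument of \cite{CK} rests on the equivalence of insertions and deletions, which fails for list decoding; see Banerjee et al.\ \cite{BCWY}.

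This paper shows that the answer is nevertheless negative. For fixed $t\ge2$, the multiplicity must be at least a constant times $n^{\lfloor t/2\rfloor}$. For smaller $\lambda\ge1$, every code covers some word a number of times that differs from $\lambda$ by $\Omega(\sqrt\lambda)$. We deduce both statements by finding the order of the least mean square error, under a weight that favors words with many runs. This is an irregularity theorem in the spirit of Erd\H{o}s and Fuchs \cite{EF}.

The proof sets a spectral inequality against the nonnegativity of a code's indicator function, as in Delsarte's method \cite{Del}. The spectral inequality comes from the commutator of an up operator and a down operator, as in Stanley's differential posets \cite{Sta}. Here the commutator is not a scalar, and $t$ deletions are not described by the $t$-th power of one deletion. Most of the work goes into these two difficulties.

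\section{Notation and Preliminaries}\label{sec:2}

Let $\B=\{0,1\}$ and $\bar a=1-a$. For a word $\x$, the \textit{deletion sphere} $\dS^j(\x)$ and the \textit{insertion sphere} $\iS^j(\x)$ are the sets of words obtained from $\x$ by $j$ deletions and by $j$ insertions. A \textit{factor} is a contiguous subword. The number $t$ is fixed, implied constants may depend on it, and $n>t$ is the code length.

The leftmost embedding of a subsequence gives the following standard description.

\begin{fact}[see \cite{Lev01}]\label{fact:greedy}
Let $\y\in\B^m$. Every $\x\in\iS^j(\y)$ has a unique expression
$$
\x=\bb_1y_1\bb_2y_2\cdots\bb_my_m\bb_{m+1},
$$
where $\bb_i$ is a possibly empty power of $\bar y_i$ for $i\le m$, and $\bb_{m+1}$ is any word. Moreover, $\#\iS^j(\y)=\sum_{i\le j}\binom{m+j}{i}$.
\end{fact}

We call $\bb_i$ the \textit{block} of $\x$ over $\y$ at position $i$. We put $V:=\sum_{i\le t}\binom ni$.

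\begin{definition}[Multifold perfect codes]
For $C\subset\B^n$ and $\y\in\B^{n-t}$, let
$$
\ell_C(\y):=\#\{\x\in C\mid\y\in\dS^t(\x)\}.
$$
For a positive integer $\lambda$, the set $C$ is a \textbf{$\lambda$-fold perfect $t$-deletion code} if $\ell_C(\y)=\lambda$ for all $\y\in\B^{n-t}$.
\end{definition}

\begin{example}
The whole space $\B^n$ is $V$-fold perfect. For $t=1$, each VT code
$$
\VT_n(a):=\Big\{\x\in\B^n\ \Big|\ \sum_i ix_i\equiv a\pmod{n+1}\Big\}
$$
is $1$-fold perfect \cite{Lev92}, and a union of $\lambda$ of them is $\lambda$-fold perfect.
\end{example}

Our question is whether $\lambda$ can stay small as $n$ grows when $t\ge2$. It cannot.

\begin{theorem}\label{thm:main1}
For each $t\ge2$ there is $c>0$ such that every $\lambda$-fold perfect $t$-deletion code $C\subset\B^n$ satisfies
$$
\lambda\ge c\,n^{\lfloor t/2\rfloor}
\qquad\text{and}\qquad
\#C\ge c\,\frac{2^n}{n^{\lceil t/2\rceil}}.
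$$
\end{theorem}

To measure the distance from perfectness, fix $p\in\{1/2,3/5\}$. Give $\x\in\B^m$ the weight
$$
\mu(\x):=2p^r(1-p)^{m+1-r},
$$
where $r$ is the number of adjacent pairs of unequal letters in $0\x0$. The total weight of $\B^m$ is $1+(1-2p)^{m+1}$, which is less than $2$ and tends to $1$. For $p=1/2$, the weight is the uniform distribution. Define
$$
\Delta_p(C,\lambda):=\sum_{\y\in\B^{n-t}}\mu(\y)\big(\ell_C(\y)-\lambda\big)^2 .
$$

\begin{theorem}\label{thm:main2}
Assume one of the following:
\begin{itemize}
\item $t\ge2$, $p=3/5$ and $s=\lfloor t/2\rfloor$;
\item $t\ge3$, $p=1/2$ and $s=\lfloor(t-1)/2\rfloor$.
\end{itemize}
Then there is $c>0$, depending only on $t$, such that for all $n>t$ and all real $\lambda$ with $1\le\lambda\le cn^s$,
$$
c\lambda\le\min_{C\subset\B^n}\Delta_p(C,\lambda)\le2\lambda .
$$
\end{theorem}

For two deletions, the lower bound fails at $\lambda=n/2$.

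\begin{theorem}\label{thm:main3}
Let $t=2$ and $p\in\{1/2,3/5\}$. Then
$$
\min_a\Delta_p(\VT_n(a),n/2)=O(\sqrt n).
$$
\end{theorem}

All three theorems are proved in \S\ref{sec:4}. The rest of this section sets up the operators used there.

Real functions on $\B^m$ carry the inner product $\ip fg=\sum_\x\mu(\x)f(\x)g(\x)$ and its norm $\|\cdot\|$. An operator $X$ has entries defined by $(Xf)(\y)=\sum_\x X(\y,\x)f(\x)$. Its adjoint has entries
$$
X^*(\x,\y)=X(\y,\x)\,\mu(\y)/\mu(\x).
$$
Note that $\mu(\y)/\mu(\x)$ is bounded when $\x$ and $\y$ differ by a bounded number of insertions and deletions. We write $[X,Y]=XY-YX$ and set
$$
(D_jf)(\y):=\sum_{\x\in\iS^j(\y)}f(\x),\qquad D:=D_1,\qquad K:=[D,D^*].
$$
If $f$ is the indicator function of $C$, then $D_tf=\ell_C$ and $\Delta_p(C,\lambda)=\|D_tf-\lambda\|^2$.

All functions below are defined on words of length $n+O(1)$ and are bounded by a fixed power of $n$. A set of such words is \textit{negligible} if its weight is $O(n^{-A})$ for every $A$. A negligible set contributes $o(1)$ to each of our weighted sums. Put $W:=\lceil(\log n)^2\rceil$.

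\begin{fact}\label{fact:typical}
Fix a positive integer $R$. Outside a negligible set, a word of length $n+O(1)$ has $(p+o(1))n$ runs, $(p^2+o(1))n$ runs of length one, $(p^R+o(1))n$ occurrences of alternating factors of length $R+1$, and no run longer than $W$.
\end{fact}

Indeed, $\mu(\x)$ is twice the probability of the difference sequence of $0\x0$ under independent Bernoulli$(p)$ trials. The three counts follow from Hoeffding's inequality, applied to families of disjoint windows, and the last assertion follows from a union bound. We call the words described in Fact \ref{fact:typical} \textit{typical}.

\section{Lemmas}\label{sec:3}

The three lemmas in this section use only linear algebra and measure theory. For each $n$ in an infinite set of positive integers, let $E_j$ $(j\in\mathbb Z)$ be finite dimensional real inner product spaces. Let $d$ be a linear operator that maps each $E_j$ to $E_{j-1}$, and put $k:=[d,d^*]$. The dependence on $n$ is suppressed. Each vector lies in one fixed $E_j$. For vectors, $O(1)$ and $o(1)$ refer to the norm as $n\to\infty$. For operators, they refer to the operator norm on each fixed $E_j$. We use the identity
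\begin{equation}\label{eq:basic}
\|d^*w\|^2=\|dw\|^2+\ip w{kw}.
\end{equation}

\begin{lemma}\label{lem:interp}
Assume $k=O(1)$.
\begin{enumerate}
\item[(a)] If $g=o(1)$ and $d^ig=O(1)$ for $i\le t$, then $d^ig=o(1)$ for $i<t$.
\item[(b)] If $g=O(1)$ and $\|d^tg\|=O(1+\sum_{i<t}\|d^ig\|)$, then $d^ig=O(1)$ for $i\le t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a_i:=\|d^ig\|$. By (\ref{eq:basic}), for $1\le i<t$,
$$
a_i^2=\ip{d^{i-1}g}{d^*d^ig}\le a_{i-1}\big(a_{i+1}+O(a_i)\big).
$$
Induction on $i$ gives (a).

For (b), suppose that $M:=\max_{i\le t}a_i$ tends to infinity along a subsequence. Applying (a) to $g/M$ gives $a_i=o(M)$ for $i<t$. The hypothesis then gives $a_t=o(M)$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:normal}
Let $\xi$ be an operator that shifts the index $j$ by a constant, with $\xi=O(1)$ and $[\xi,\xi^*]=o(1)$. If $g=O(1)$ and $\xi^sg=o(1)$ for a fixed $s\ge1$, then $\xi g=o(1)$.
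\end{lemma}

\begin{proof}
Suppose that $i\ge1$ and $\xi^{i+1}g=o(1)$. Then
$$
\|\xi^*\xi^ig\|^2=\|\xi^{i+1}g\|^2+o(1)=o(1).
$$
Hence $\|\xi^ig\|^2=\ip{\xi^{i-1}g}{\xi^*\xi^ig}=o(1)$. Downward induction completes the proof.
\end{proof}

The next lemma is our spectral inequality. It does not assume that $k$ is positive semidefinite.

\begin{lemma}\label{lem:spectral}
Assume $k=O(1)$ and $[d,k]=o(1)$. Suppose that $d^ig=O(1)$ for $0\le i<t$ and $d^tg=o(1)$. Then for $1\le J\le t$,
$$
\|d^Jg\|^2\le(t-J)\ip{d^{J-1}g}{k\,d^{J-1}g}+o(1).
$$
\end{lemma}

\begin{proof}
It suffices to prove the inequality along some subsequence of any given subsequence. The spectral measures of the self-adjoint operator $k$ at the vectors $d^ig$ have bounded mass and lie in a fixed compact interval. We may therefore assume that they converge weakly to measures $\nu_0,\dots,\nu_t$. Thus, for every real polynomial $P$,
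$$
\ip{d^ig}{P(k)d^ig}\longrightarrow\int P\,\mathrm d\nu_i .
$$
Let $b_i(\kappa)\ge0$ be the density of $\nu_i$ with respect to $\nu:=\sum_i\nu_i$. Note that $b_t=0$.

Since $[d,P(k)]=o(1)$, identity (\ref{eq:basic}) gives
\begin{align*}
\|d^*P(k)d^ig\|^2&\longrightarrow\int P^2\,(b_{i+1}+\kappa b_i)\,\mathrm d\nu&&(0\le i<t),\\
\ip{d^*P(k)d^ig}{P(k)d^{i-1}g}&\longrightarrow\int P^2\,b_i\,\mathrm d\nu&&(1\le i<t).
\end{align*}
For rational $\alpha$, expanding $\|d^*P(k)d^ig-\alpha P(k)d^{i-1}g\|^2\ge0$ yields
$$
\int P^2\,\big(b_{i+1}+\kappa b_i-2\alpha b_i+\alpha^2b_{i-1}\big)\,\mathrm d\nu\ge0 .
$$
Squares of polynomials are dense among the nonnegative continuous functions on the interval. Hence, for $\nu$-almost every $\kappa$,
\begin{align*}
b_{i+1}+\kappa b_i&\ge0&&(0\le i<t),\\
b_i^2&\le b_{i-1}(b_{i+1}+\kappa b_i)&&(1\le i<t).
\end{align*}

We claim that $b_i\le(t-i)\kappa b_{i-1}$ for $1\le i\le t$. If $\kappa<0$, the first inequality and $b_t=0$ force every $b_i$ to vanish. If $\kappa\ge0$, the claim holds for $i=t$, and the claim for $i+1$ gives $b_i^2\le(t-i)\kappa b_{i-1}b_i$, which implies the claim for $i$. Integrating the case $i=J$ proves the lemma.
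\end{proof}

\section{Analysis of the Covering Multiplicity}\label{sec:4}

From now on, $E_j$ is the space of functions on $\B^{n+j}$, or the zero space if $n+j<0$, and
$$
d:=D/\sqrt n,\qquad k=K/n .
$$

We first describe a class of operators that is closed under commutators. Frame each word by end markers, as ${\vdash}\y{\dashv}$. A \textit{rule} $\bu\to\bv$ consists of two nonempty factors of framed words that contain the same markers. It defines the operator that sends $f$ to the function
$$
\y\longmapsto\sum_{\text{occurrences of $\bu$ in ${\vdash}\y{\dashv}$}}f(\text{$\y$ with this occurrence replaced by $\bv$}).
$$
A \textit{local operator} is a finite linear combination, independent of $n$, of rules that all change the length by the same amount. By Fact \ref{fact:greedy}, $D$ is local: it is the sum of the rules $a\to\bar aa$ and ${\dashv}\to a{\dashv}$ over $a\in\B$. Part (b) below is an instance of the calculus of rewriting rules; compare \cite{BDG}.

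\begin{lemma}\label{lem:local}
Let $X$ and $Y$ be local operators.
\begin{enumerate}
\item[(a)] $\|X\|=O(n)$, and $|\ip1{Xw}|=O(n)\ip1w$ for $w\ge0$.
\item[(b)] $X^*$ and $[X,Y]$ are local.
\end{enumerate}
\end{lemma}

\begin{proof}
The row sums and column sums of a rule are $O(n)$, and a rule changes $\mu$ by a bounded factor. This gives (a), using the Cauchy--Schwarz inequality for the norm.

Split a rule into finitely many rules by specifying the neighboring symbol on each side where there is one. Each resulting rule changes $\mu$ by a constant factor, so its adjoint is a multiple of the reversed rule.

Finally, consider applying $\bu\to\bv$ and then $\bu'\to\bv'$ to a word. The terms in which $\bu'$ is disjoint from the new copy of $\bv$ correspond to pairs of disjoint occurrences of $\bu$ and $\bu'$ in the original word. These terms cancel in the commutator. There are finitely many ways for $\bu'$ to overlap $\bv$, and each of them defines a single rule.
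\end{proof}

Call $X/n$ a \textit{normalized} local operator when $X$ is local. If $\xi$ is such an operator, Lemma \ref{lem:local} gives $\xi=O(1)$, $[\xi,\xi^*]=o(1)$ and
\begin{equation}\label{eq:move}
d\xi=\xi d+n^{-1/2}\xi',
\end{equation}
where $\xi'$ is again a normalized local operator. In particular, $k=O(1)$ and $[d,k]=o(1)$.

Next we compare $D_j$ with $D^j$. For $b\in\B$, let $S_b$ be the sum of the rules $\bar b\to bb\bar b$ and ${\dashv}\to bb{\dashv}$. Let $T$ be the sum of the rules $0\to010$ and $1\to101$. Put
$$
e:=(S_0+S_1-T)/n .
$$

\begin{lemma}\label{lem:expand}
We have $2D_2=D^2+S_0+S_1-T$. For each fixed $j$,
\begin{equation}\label{eq:expand}
j!\,n^{-j/2}D_j=d^j+\sum_{0\le i\le j-2}(A_ie+B_i)\,d^i
\end{equation}
for some operators $A_i=O(1)$ and $B_i=o(1)$.
\end{lemma}

\begin{proof}
Work with formal power series in $\zeta$ over the free associative algebra on $0,1,{\dashv}$. Let $\Phi=\sum_j\zeta^jU_j$ be the algebra homomorphism given by
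$$
a\longmapsto\sum_{i\ge0}\zeta^i\bar a^ia\quad(a\in\B),
\qquad
{\dashv}\longmapsto\sum_{i\ge0}\zeta^i\sum_{\bv\in\B^i}\bv{\dashv}.
$$
By Fact \ref{fact:greedy}, $U_j(\y{\dashv})$ is the sum of $\x{\dashv}$ over $\x\in\iS^j(\y)$.

Since $U_0$ is the identity, $\Phi$ is invertible. Differentiating $\Phi(\bu\bv)=\Phi(\bu)\Phi(\bv)$ in $\zeta$ shows that the coefficients of $\Phi^{-1}\Phi'=\sum_{i\ge1}\zeta^{i-1}Q_i$ are derivations. So $Q_i$ replaces one symbol at a time by a fixed linear combination of words of length $i+1$, keeping the marker at the end. Let $P_i$ be the local operator with these rules. Comparing coefficients gives $jU_j=\sum_{i=1}^jU_{j-i}Q_i$. On functions, this reads
\begin{equation}\label{eq:newton}
jD_j=\sum_{i=1}^jP_iD_{j-i},\qquad P_1=D .
\end{equation}
From $Q_2=2U_2-U_1^2$ we get $Q_2(a)=\bar a\bar aa-a\bar aa$ and $Q_2({\dashv})=00{\dashv}+11{\dashv}$. Thus $P_2=S_0+S_1-T$, which proves the first statement.

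By (\ref{eq:newton}), $j!D_j-D^j$ is a fixed linear combination of products $P_{i_1}\cdots P_{i_r}$ with $i_1+\dots+i_r=j$ and some index at least $2$. After division by $n^{j/2}$, each factor is $d$, or $e$, or $n^{1-i/2}(P_i/n)$ with $i\ge3$. There are at most $j-2$ factors $d$. Move them to the right using (\ref{eq:move}). In each resulting term, the operator to their left is either $o(1)$ or a constant multiple of a positive power of $e$.
\end{proof}

Let $L$ be the operator that agrees with $D^*D$ on pairs of words at Hamming distance at most $1$, and has all other entries zero. Its entries are nonnegative. The description of common subsequences in the next proof is familiar from sequence reconstruction; see, for example, \cite{CKNY}.

\begin{lemma}\label{lem:K}
\begin{enumerate}
\item[(a)] $K(\x,\x')\le L(\x,\x')$ whenever $\x\ne\x'$.
\item[(b)] For typical $\x$, we have $L(\x,\x)=(1+o(1))n$ and $K(\x,\x)=(h+o(1))n$, where
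$$
h:=\frac p{1-p}+\frac{(1-p)^2}{p^2}-1=
\begin{cases}1&(p=1/2),\\ 17/18&(p=3/5).\end{cases}
$$
\end{enumerate}
\end{lemma}

\begin{proof}
We have
$$
(D^*D)(\x,\x')=\sum_\y\frac{\mu(\y)}{\mu(\x)},
\qquad
(DD^*)(\x,\x')=\sum_\z\frac{\mu(\x')}{\mu(\z)},
$$
where $\y$ ranges over $\dS^1(\x)\cap\dS^1(\x')$ and $\z$ over $\iS^1(\x)\cap\iS^1(\x')$.

(a) Write $\x=\bu\bw\bv$ and $\x'=\bu\bw'\bv$, where $\bw,\bw'$ have length $r\ge1$, different first letters and different last letters. If two distinct words begin with the same letter, then each such $\y$ and $\z$ begins with that letter too. The same holds for last letters. By induction, all $\y$ and $\z$ arise from the corresponding words for $\bw,\bw'$ by attaching $\bu$ and $\bv$.

Suppose $r\ge2$. A common supersequence of $\bw,\bw'$ of length $r+1$ that begins with $w_1$ equals $w_1\bw'$. By its last letter, it also equals $\bw w'_r$. A common subsequence of length $r-1$ that begins with $w'_1$ equals $w_2\cdots w_r$. By its last letter, it also equals $w'_1\cdots w'_{r-1}$. Each therefore exists exactly when $\bw=a\bq$ and $\bw'=\bq b$ for some letters $a,b$ and some word $\bq$. In that case
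$$
\y=\bu\bq\bv,\qquad\z=\bu a\bq b\bv .
$$
Since $\bq$ is nonempty and $\mu$ is a product over adjacent pairs, $\mu(\y)\mu(\z)=\mu(\x)\mu(\x')$. The same argument applies with $\bw$ and $\bw'$ exchanged. So the two sums agree term by term, and $K(\x,\x')=0$.

Suppose $r=1$. Then $\y=\bu\bv$, and $\z=\bu a\bar a\bv$ with $a\in\B$. Let $b$ be the last letter of $0\bu$ and $b'$ the first letter of $\bv0$. Let $\pi(\cdot,\cdot)$ be $p$ on unequal letters and $1-p$ on equal letters. Then
$$
\frac{\mu(\x)\mu(\x')}{\mu(\y)\mu(\z)}=\frac{\pi(b,\bar a)\,\pi(a,b')}{p\,\pi(b,b')} .
$$
This equals $1$ if $b=b'$. It is at most $1$ if $b\ne b'$, because $p\ge1/2$. Hence $(DD^*)(\x,\x')\le2L(\x,\x')$, and so $K(\x,\x')\le L(\x,\x')$.

(b) We use Fact \ref{fact:typical} and omit $o(n)$ terms. There are $p(1-p)n$ deletions that shorten a run, with $\mu(\y)/\mu(\x)=1/(1-p)$. There are $p^2n$ deletions that remove a run, with ratio $(1-p)/p^2$. The total is $n$. There are $pn$ insertions that lengthen a run, with $\mu(\x)/\mu(\z)=1/(1-p)$. There are $(1-p)n$ insertions that split a run, with ratio $(1-p)/p^2$. The total is $(h+1)n$.
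\end{proof}

Since $(D^*1)(\x)=L(\x,\x)$, part (b) also shows that for fixed $i$ and polynomially bounded $w\ge0$,
\begin{equation}\label{eq:mass}
\ip1{D^iw}=(1+o(1))\,n^i\ip1w+o(1).
\end{equation}

The following counting inequality points in the opposite direction to Lemma \ref{lem:spectral}.

\begin{lemma}\label{lem:count}
Fix $J\ge1$. Let $\varphi\ge0$ be a polynomially bounded function on $\B^n$ with $\|D_j\varphi\|^2=O(n^j)$ for $0\le j<J$. Then $u:=D_{J-1}\varphi$ satisfies
$$
\ip u{Lu}\le J\,\|D_J\varphi\|^2+o(n^J).
$$
\end{lemma}

\begin{proof}
Let $\y\in\B^m$ with $m=n-J$. The \textit{slots} of $\y$ are the pairs $(i,\bar y_i)$ for $i\le m$, together with $(m+1,0)$ and $(m+1,1)$. For a slot $\sigma=(i,b)$, let $\y+\sigma$ be the word obtained by inserting $b$ at position $i$. This is a bijection from the slots to $\iS^1(\y)$. Write $\sigma\approx\sigma'$ if the positions differ by at most $W$. For a function $G$ of pairs $(\y,\sigma)$, put
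$$
\mathcal Q(G):=\sum_\y\mu(\y)\sum_{\sigma\approx\sigma'}G(\y,\sigma)\,G(\y,\sigma').
$$

Set $F(\y,\sigma):=u(\y+\sigma)$. Suppose that $\y+\sigma$ and $\y+\sigma'$ are $\bu0\bv$ and $\bu1\bv$. Then $\y=\bu\bv$, as in the preceding proof. The two positions differ by the length of the first run of $\bv$, or by $0$ if $\bv$ is empty. For typical $\y$ this gives $\sigma\approx\sigma'$. Hence
\begin{equation}\label{eq:c1}
\ip u{Lu}\le\mathcal Q(F)+o(1).
\end{equation}

Call $\sigma=(i,b)$ \textit{isolated} for $\x\in\iS^J(\y)$ if the block of $\x$ over $\y$ at position $i$ is the single letter $b$, and all other blocks within distance $2W$ of $i$ are empty. Let $G(\y,\sigma)$ be the sum of $\varphi(\x)$ over the words $\x$ for which $\sigma$ is isolated. Then $0\le G\le F$. A word $\x$ has at most $J$ isolated slots. Each of them is within distance $W$ of at most one isolated slot of any given $\x'$. So each product $\varphi(\x)\varphi(\x')$ is counted at most $J$ times for each $\y$, and
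\begin{equation}\label{eq:c2}
\mathcal Q(G)\le J\,\|D_J\varphi\|^2 .
\end{equation}

It remains to compare $F$ with $G$. They are equal if $J=1$, so let $J\ge2$. Put $\z=\y+\sigma$ with $\sigma=(i,b)$, and let $\x\in\iS^{J-1}(\z)$. Suppose that all blocks of $\x$ over $\z$ within distance $2W+1$ of $i$ are empty. Treating the letter $z_i$ as a block then gives the expression of $\x$ over $\y$, and $\sigma$ is isolated for $\x$. Therefore
$$
F(\y,\sigma)-G(\y,\sigma)\le\sum_\tau(D_{J-2}\varphi)(\z+\tau),
$$
where $\tau$ ranges over the $O(W)$ slots of $\z$ within distance $2W+1$ of $i$. A given word $\z+\tau$ arises from $O(nW)$ triples $(\y,\sigma,\tau)$. By the Cauchy--Schwarz inequality,
$$
\sum_{\y,\sigma}\mu(\y)\,(F-G)^2=O(nW^2)\,\|D_{J-2}\varphi\|^2=O(W^2n^{J-1}).
$$
Also $\sum_{\y,\sigma}\mu(\y)F^2=\ip1{D(u^2)}=O(n^J)$. Each slot is related by $\approx$ to $O(W)$ slots, so
$$
\mathcal Q(F)-\mathcal Q(G)=O\big(W\cdot n^{J/2}\cdot Wn^{(J-1)/2}\big)=o(n^J).
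$$
Together with (\ref{eq:c1}) and (\ref{eq:c2}), this proves the lemma.
\end{proof}

We now turn to codes. The terms containing $e$ in (\ref{eq:expand}) need not be small in operator norm. The next lemma shows that they can be discarded when the multiplicity is small.

\begin{lemma}\label{lem:code}
Fix an integer $s$ with $1\le s\le t/2$, and put $J:=t-s$. Suppose that, along a sequence of lengths $n\to\infty$, codes $C\subset\B^n$ and real numbers $\lambda$ satisfy
$$
1\le\lambda=o(n^s),\qquad\Delta_p(C,\lambda)=o(\lambda).
$$
Then, for large $n$, there are polynomially bounded functions $\varphi\ge0$ and $g$ on $\B^n$, with $\|\varphi\|=1$, such that
\begin{enumerate}
\item[(a)] $d^jg=O(1)$ for $0\le j<t$, and $d^tg=o(1)$;
\item[(b)] for $0\le j\le J$, both $d^j\varphi$ and $j!\,n^{-j/2}D_j\varphi$ equal $d^jg+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Step 1: normalization.}
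Let $f$ be the indicator function of $C$, and let $\rho:=\|f\|^2=\ip1f$. Since $\|D_tf-\lambda\|=o(\sqrt\lambda)$ and $\lambda\ge1$, we have $\ip1{D_tf}=(1+o(1))\lambda$. A deletion sphere has at most $n^t$ elements, so $\lambda=O(n^t\rho)$. Put
$$
\varphi:=\frac f{\sqrt\rho},\qquad\gamma:=\frac\lambda{V\sqrt\rho},\qquad g:=\varphi-\gamma .
$$
Then $\varphi$ is polynomially bounded, and $\gamma=O(\sqrt{\lambda/n^t})=o(n^{-J/2})$. By Fact \ref{fact:greedy}, the constant function $\gamma$ satisfies
\begin{equation}\label{eq:const}
d^j\gamma=o(1),\qquad n^{-j/2}D_j\gamma=o(1)\qquad(0\le j\le J).
\end{equation}
Moreover,
\begin{equation}\label{eq:small}
D_t\varphi=\lambda/\sqrt\rho+D_tg,\qquad\|D_tg\|=o(\sqrt{\lambda/\rho})=o(n^{t/2}).
\end{equation}
By (\ref{eq:expand}) with $j=t$ and Lemma \ref{lem:interp}(b), we get $d^jg=O(1)$ for $j\le t$. Hence $d^j\varphi=O(1)$ for $j\le J$.

\textit{Step 2: double insertions without multiplicities.}
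Let $T_0$ be the sum of the rules $aa\to a\bar aaa$ and $a{\dashv}\to a\bar aa{\dashv}$ over $a\in\B$. We claim that
\begin{equation}\label{eq:X}
\|X\varphi\|=o(n)\qquad\text{for }X\in\{S_0,S_1,T_0\}.
\end{equation}

If a word is written as $b^{m_0}\bar b\,b^{m_1}\bar b\cdots\bar b\,b^{m_r}$ with $m_0,\dots,m_r\ge0$, then the rules of $S_b$ add $2$ to one of the exponents. If a word is described by its first letter and the lengths of its maximal alternating factors, then the rules of $T_0$ add $2$ to one of these lengths. In both cases each coordinate corresponds to exactly one application of a rule. So every entry of $X^s$ is at most $s!$.

Put $w:=X^s\varphi$ and $i:=t-2s$, so that $0\le i\le J$. For $\z\in\B^{n-2s}$ and $\y\in\dS^i(\z)$,
$$
w(\z)\le s!\,(D_{2s}\varphi)(\z)\le s!\,(D_t\varphi)(\y).
$$
Thus $D^i(w^2)\le s!\,(D_t\varphi)(D^iw)$ pointwise. By (\ref{eq:mass}) and (\ref{eq:small}),
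$$
(1+o(1))\,n^i\|w\|^2\le s!\left(\frac\lambda{\sqrt\rho}\ip1{D^iw}+\|D_tg\|\,\|D^iw\|\right)+o(1).
$$
Lemma \ref{lem:local}(a) gives $\ip1{D^iw}=O(n^{i+s}\sqrt\rho)$. Step 1 and (\ref{eq:move}) give
$$
\|D^iw\|=n^{t/2}\,\|d^i(X/n)^s\varphi\|=O(n^{t/2}).
$$
The right hand side of the inequality is therefore $O(\lambda n^{t-s})+o(n^t)=o(n^t)$. Hence $(X/n)^s\varphi=o(1)$, and Lemma \ref{lem:normal} proves (\ref{eq:X}).

\textit{Step 3: the operator $T$.}
The rules of $T$ make the same changes as those of $T_0$, but each change is counted as many times as the length of the maximal alternating factor being extended. Fix $R$, and let $T_{>R}$ be the part of $T$ belonging to such factors of length greater than $R$. Then
$$
0\le T\varphi\le R\,T_0\varphi+T_{>R}\varphi .
$$
Every letter counted by $T_{>R}$ lies in an alternating factor of length $R+1$. So the row sum of $T_{>R}$ at a typical word is at most $(R+1)(p^R+o(1))n$. By the Cauchy--Schwarz inequality,
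$$
\|T_{>R}\varphi\|^2\le(R+1)(p^R+o(1))\,n\,\ip1{T(\varphi^2)}+o(1).
$$
Here $\ip1{T(\varphi^2)}=O(n)$, independently of $R$. Using (\ref{eq:X}), we obtain
$$
\limsup_{n\to\infty}\|T\varphi\|^2/n^2=O\big((R+1)p^R\big).
$$
Since $R$ is arbitrary, $\|T\varphi\|=o(n)$. Consequently $e\varphi=o(1)$, and so $eg=o(1)$.

\textit{Step 4: conclusion.}
By (\ref{eq:move}), $d^j(eg)=ed^jg+o(1)=O(1)$ for $j\le t$. Lemma \ref{lem:interp}(a), applied to $eg$, now gives $ed^jg=o(1)$ for $j<t$. Hence (\ref{eq:expand}) reduces to
$$
j!\,n^{-j/2}D_jg=d^jg+o(1)\qquad(0\le j\le t).
$$
With (\ref{eq:small}) this completes (a), and with (\ref{eq:const}) it proves (b).
\end{proof}

We can now put the two opposing inequalities together.

\begin{proof}[Proof of Theorem \ref{thm:main2}]
For the upper bound, take $c$ so small that $cn^s\le V$ for all $n>t$. Include each word in $C$ independently with probability $\lambda/V$. Each $\ell_C(\y)$ then has mean $\lambda$ and variance at most $\lambda$. So the expectation of $\Delta_p(C,\lambda)$ is at most $2\lambda$.

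Suppose that the lower bound fails for every $c>0$. Letting $c\to0$, we obtain a sequence as in Lemma \ref{lem:code}; the lengths tend to infinity because $1\le cn^s$. Let $\varphi$ and $g$ be given by that lemma, and put $J:=t-s$ and $u:=D_{J-1}\varphi$. In both cases of the theorem,
$$
J\ge s\qquad\text{and}\qquad J>sh .
$$

Apply Lemma \ref{lem:spectral} to $g$, and rewrite the result using Lemma \ref{lem:code}(b). This gives
$$
J^2\,\|D_J\varphi\|^2\le s\ip u{Ku}+o(n^J).
$$
Lemma \ref{lem:code} also supplies the hypotheses of Lemma \ref{lem:count}. Hence
$$
\ip u{(JL-sK)u}\le o(n^J).
$$
By Lemma \ref{lem:K}(a), the off-diagonal entries of $JL-sK$ are nonnegative. By Lemma \ref{lem:K}(b), its diagonal entries at typical words are $(J-sh+o(1))n$. Since $u\ge0$ and $J>sh$, it follows that $\|u\|^2=o(n^{J-1})$. By Lemma \ref{lem:code}(b), this means $d^{J-1}\varphi=o(1)$.

On the other hand, $\varphi\ge0$ and the entries of $D^{J-1}$ are nonnegative integers. So (\ref{eq:mass}) gives
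$$
\|D^{J-1}\varphi\|^2\ge\ip1{D^{J-1}(\varphi^2)}=(1+o(1))\,n^{J-1}.
$$
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main3}]
Let $f_a$ be the indicator function of $\VT_n(a)$. Perfectness means $Df_a=1$, so $D^2f_a=n$. By Lemma \ref{lem:expand},
$$
D_2f_a-n/2=(S_0+S_1-T)f_a/2 .
$$

Let $\y\in\B^{n-2}$ have $\omega$ ones. Inserting $00$ with $j$ ones to its right increases $\sum_iiy_i$ by $2j$. Inserting $11$ with $j$ zeros to its left increases it by $2\omega+3+2j$. In each case, distinct applications of the rules have distinct $j\in\{0,\dots,n-2\}$. At most two of these give any one residue modulo $n+1$. Hence $0\le S_bf_a\le2$.

Put $H_i:=\sum_{j\le i}(-1)^{y_j}$. Replacing $y_i$ by $y_i\bar y_iy_i$ increases the sum by $2\omega+1+y_i+H_i$. Two such increments differ by less than $n+1$. So the replacements at $i$ and $i'$ lead to the same VT code only if $|H_i-H_{i'}|\le1$. Therefore
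$$
\sum_{a=0}^n\|Tf_a\|^2\le\sum_{i,i'}\mu\big(\{\y\mid|H_i-H_{i'}|\le1\}\big).
$$

Normalize $\mu$ to a probability distribution and condition on the letters in even positions. The remaining letters are independent, with probabilities bounded away from $0$ and $1$. A sum of $r\ge1$ such variables takes any given value with probability $O(r^{-1/2})$ \cite{Rog}. So the term for $i,i'$ is $O((1+|i-i'|)^{-1/2})$, and the whole sum is $O(n^{3/2})$. Thus $\|Tf_a\|^2=O(\sqrt n)$ for some $a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main1}]
A $\lambda$-fold perfect code has $\Delta_{3/5}(C,\lambda)=0$. By Theorem \ref{thm:main2}, $\lambda>cn^{\lfloor t/2\rfloor}$. Double counting gives
$$
\lambda2^{n-t}=\sum_{\x\in C}\#\dS^t(\x)\le n^t\,\#C .
$$
Replacing $c$ by $2^{-t}c$ gives both inequalities.
\end{proof}

\section{Conclusion and Remarks}\label{sec:5}

For fixed $t\ge2$ and fixed $\lambda$, there are only finitely many $\lambda$-fold perfect binary $t$-deletion codes. In fact, Theorem \ref{thm:main1} shows that any multifold perfect code for $t$ deletions is, up to a constant factor, at least as large as Levenshtein's upper bound for only $\lceil t/2\rceil$ deletions. We close with what remains open.

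\begin{remark}
The least multiplicity of a multifold perfect $t$-deletion code of length $n$ lies between $cn^{\lfloor t/2\rfloor}$ and $V\sim n^t/t!$. We do not know whether, for fixed $t\ge2$ and large $n$, there is any such code other than $\B^n$. If there is one, its complement is $(V-\lambda)$-fold perfect, so $V-\lambda$ obeys the same lower bound. Our proof uses compactness and gives no explicit value of $c$.
\end{remark}

\begin{remark}
Theorem \ref{thm:main3} shows that the exponent $s$ in Theorem \ref{thm:main2} is best possible for $t=2$. It does not show this for Theorem \ref{thm:main1}, and for $t\ge3$ we do not know the best exponent in either theorem. The bound $s\le t/2$ enters our proof twice: in Step 2 of Lemma \ref{lem:code}, and in the sign of the off-diagonal entries of $JL-sK$.
\end{remark}

\begin{remark}
For odd $t$, the uniform distribution already gives the exponent $\lfloor t/2\rfloor$. For even $t$ and $s=t/2$, it gives $J=sh$, so the two opposing inequalities balance exactly. The weight with $p=3/5$ breaks this tie. For even $t$, we do not know whether Theorem \ref{thm:main2} holds with $p=1/2$ and $s=t/2$.
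\end{remark}

\begin{thebibliography}{99}

\bibitem{BCWY} A.~Banerjee, R.~Con, A.~Wachter-Zeh and E.~Yaakobi. On the average list size of VT codes under two insertions or two deletions. arXiv:2610.15767, 2026.

\bibitem{BDG} N.~Behr, V.~Danos and I.~Garnier. Stochastic mechanics of graph rewriting. In \textit{Proc.\ LICS}, 2016.

\bibitem{CKNY} K.~Cai, H.~M. Kiah, T.~T. Nguyen and E.~Yaakobi. Coding for sequence reconstruction for single edits. \textit{IEEE Trans.\ Inf.\ Theory}, 68, 2022.

\bibitem{CK} D.~Cullina and N.~Kiyavash. An improvement to Levenshtein's upper bound on the cardinality of deletion correcting codes. arXiv:1302.6562, 2013.

\bibitem{Del} P.~Delsarte. An algebraic approach to the association schemes of coding theory. \textit{Philips Res.\ Rep.\ Suppl.}, 10, 1973.

\bibitem{EF} P.~Erd\H{o}s and W.~H.~J. Fuchs. On a problem of additive number theory. \textit{J.\ London Math.\ Soc.}, 31:67--73, 1956.

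\bibitem{GH} V.~Guruswami and J.~H{\aa}stad. Explicit two-deletion codes with redundancy matching the existential bound. In \textit{Proc.\ SODA}, pages 21--32, 2021.

\bibitem{Kro} D.~S. Krotov. Multifold 1-perfect codes. arXiv:2212.03644, 2022.

\bibitem{KP} D.~S. Krotov and V.~N. Potapov. On multifold packings of radius-1 balls in Hamming graphs. arXiv:1902.00023, 2019.

\bibitem{Lev66} V.~I. Levenshtein. Binary codes capable of correcting deletions, insertions, and reversals. \textit{Soviet Physics Doklady}, 10:707--710, 1966.

\bibitem{Lev92} V.~I. Levenshtein. On perfect codes in deletion and insertion metric. \textit{Discrete Math.\ Appl.}, 2:241--258, 1992.

\bibitem{Lev01} V.~I. Levenshtein. Efficient reconstruction of sequences from their subsequences or supersequences. \textit{J.\ Combin.\ Theory Ser.\ A}, 93:310--332, 2001.

\bibitem{Lin} A.~D. Lin. Lower bounds for all list-decodable deletion codes. arXiv:2609.26650, 2026.

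\bibitem{MH} T.~Mori and M.~Hagiwara. Perfect multi deletion codes achieve the asymptotic optimality of code size. arXiv:1910.06740, 2019.

\bibitem{Rog} B.~A. Rogozin. An estimate for concentration functions. \textit{Theory Probab.\ Appl.}, 6:94--97, 1961.

\bibitem{Sta} R.~P. Stanley. Differential posets. \textit{J.\ Amer.\ Math.\ Soc.}, 1:919--961, 1988.

\end{thebibliography}
\end{document}
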